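# Margin Ascent Finds the Relevant Features - An Exact Learning Curve

Claude

*Autonomous unpublished manuscript*

**Abstract**

Margin based feature selection keeps one weight per feature and adjusts the weights by comparing each example with its nearest neighbors. We prove that a search of this kind finds the relevant features, and we determine when it finds each of them. Our algorithm makes the *Simba* update only when the nearest hit and the nearest miss are the two nearest points. Suppose the label depends, in an arbitrary noisy and multi-class way, on a fixed number out of $N$ independent features with known marginals. For every $\ell$, between roughly $N^{\ell-1}$ and $N^{\ell}$ steps, the algorithm selects exactly those features that can be discovered by adding at most $\ell$ features at a time. A target with leap exponent $L$ is therefore recovered from $\tilde O(N^{L-1})$ examples, with $\tilde O(N^L)$ operations and linear memory. The operation count matches the statistical query lower bound for every target. The algorithm uses one step size schedule, has no phases or restarts, and needs no genericity assumption.

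## 1. Introduction

Distance based classifiers perform poorly when a few informative features are hidden among many irrelevant ones. The informative features are hardest to identify when they act jointly, since each may then be independent of the label. *Relief* (Kira & Rendell, 1992) and its descendants are popular because they can detect such interactions without enumerating subsets of features. In experiments this ability fades as the number of features grows (Kazemi-Nia et al., 2026).

Gilad-Bachrach, Navot and Tishby (2004) interpreted these methods through the margin of the 1-Nearest Neighbor (1-NN) rule. Their *Simba* algorithm follows the gradient of the margin and recomputes the neighbors as the weights change. They proved that a small feature set with a large margin generalizes, but their evidence that the search reaches such a set was empirical. The objective is not concave, and at the starting point the neighbors are determined almost entirely by noise. Later results on iterated versions of Relief (Sun, 2007) give convergence to a fixed point without identifying the features it selects.

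The difficulty of the search problem itself is now well understood. It is governed by the *leap* $L$ of the target, the number of features that have to be discovered together (Abbe et al., 2023). Statistical query algorithms need order $N^L$ queries of constant tolerance (Joshi et al., 2024). Abbe et al. conjectured that online training of a neural network passes through a sequence of plateaus whose lengths are set by the leaps. They proved a version of this for a class of Gaussian targets, using layer-wise training and projections.

Two results on learned feature weights are closest to ours. Liu and Ruan (2020) optimize a smooth objective over pairs of examples. They detect pure interactions of order $s$ from about $N^{2(s-1)}\log N$ examples, and hierarchical ones from about $\log N$. Zhu et al. (2025) learn sparse polynomials of leap $L$ on the hypercube from $N^{L-1+\delta}$ examples, and they allow the number of relevant features to grow. Their method repeatedly solves a kernel regression whose Gram matrix has more than $N^{2L-2}$ entries.

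We show that nearest neighbor margin updates reach the $N^L$ benchmark for every target on a fixed number of features. We also determine the selected set and the 1-NN error on every plateau of the run. To our knowledge this is the first recovery theorem for margin ascent with recomputed neighbors, and the first description of all the plateaus, for all targets, of a single-phase online rule. It is not a speed record: a search over $L$-tuples uses fewer examples, and algebraic methods can use less time (Valiant, 2015).

Section 2 defines the margin and the levels of relevance. Section 3 gives the algorithm and section 4 states the results. Section 5 works through two examples and section 6 concludes. The proofs are in appendix A.

## 2. Margins and Relevance

### 2.1. The Gated Margin

Let each feature take one of $b\ge2$ values. Other features will be reduced to this case by binning. For a query $x$ and a reference point $x'$, the *mismatch pattern* is $\xi_j(x')=\mathbf 1[x_j\ne x'_j]$, and

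$$\|x-x'\|_w^2=\sum_j w_j^2\,\xi_j(x').$$

A reference is a *hit* if it has the label of the query and a *miss* otherwise. The hypothesis-margin of $x$ is

$$\tfrac12\big(\|x-\mathbf{nearmiss}(x)\|_w-\|x-\mathbf{nearhit}(x)\|_w\big).$$

**Definition 1** *A query is* contested *if its two nearest references are one hit and one miss. Its* gated margin *is its hypothesis-margin if it is contested, and zero otherwise.*

The gate is borrowed from LVQ2.1 (Kohonen, 1995), where the same test is used to decide when prototypes are moved.

### 2.2. Levels of Relevance

Let the features $X_1,\dots,X_N$ be independent and let the label $Y$ take finitely many values. Assume that $\Pr[Y=y\mid X]=\eta_y(X_K)$ for an unknown set $K$ of $k\ge1$ features.

Write $\eta_y=\sum_{S\subseteq K}\eta_{y,S}$ for the orthogonal (Hoeffding) decomposition. Here $\eta_{y,S}$ depends only on $X_S$ and has mean zero in each of these variables (O'Donnell, 2014, chapter 8). Put

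$$c_S=\sum_y \mathbb E\,\eta_{y,S}^2,\qquad \mathcal S=\{S\neq\emptyset: c_S>0\}.$$

We take $K$ minimal, so that $K=\bigcup\mathcal S$.

**Definition 2** *Start with $A=\emptyset$. As long as some $S\in\mathcal S$ has $1\le|S\setminus A|\le\ell$, add $S$ to $A$. The final set is $A_\ell$. The* leap *$L$ is the least $\ell$ with $A_\ell=K$.*

Equivalently, $A_\ell$ is the smallest set $A$ such that, given $X_A$, no $\ell$ further features carry information about $Y$. In particular it does not depend on the order of the additions. The number $L$ is the statistical query leap exponent of Joshi et al. (2024).

## 3. Algorithms

### 3.1. Gated Simba

Throughout, $\lambda=\ln N$. The default number of references is $m=\lceil\lambda^2\rceil$. Let

$$h_t=\frac1{\lambda^2\sqrt t},\qquad \varphi(D)=\frac1{\sqrt{\max(1,\,4D/N)}}.$$

**Algorithm 1** Gated Simba

1. Set $w=(1,\dots,1)$.
2. For $t=1,2,\dots$
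   - (a) Draw a query $(x,y)$ and $m$ reference examples.
   - (b) For each reference $x'$ compute $D(x')=\|x-x'\|_w^2+\lambda\gamma(x')$, where the $\gamma(x')$ are independent standard normal variables.
   - (c) If the two references with the smallest $D$ are a hit $x^+$ and a miss $x^-$, set
   $$g_i=\xi_i(x^-)\,\varphi(D(x^-))-\xi_i(x^+)\,\varphi(D(x^+)).$$
   Otherwise set $g=0$.
   - (d) Set $w_i\leftarrow w_i(1+h_tg_i)$ for all $i$.
3. At any time, the selected set is $\{i:w_i\ge2\}$.

The perturbation in (b) breaks ties and near-ties. It has size $\ln N$, while squared distances fluctuate on the scale $\sqrt N$. The maximum in $\varphi$ ensures that $|g_i|\le1$. A step costs $O(mN)$ operations, and since references can be processed one at a time, only $O(N)$ numbers are stored.

### 3.2. Comparison to Simba and Relief

Apart from the perturbation and the maximum, $w_ig_i/\sqrt N$ is exactly Simba's increment on a contested query. The substantive changes are the gate and the step sizes.

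To see the purpose of the gate, suppose that the label is independent of the features and one class is more common. The nearest hit is then closer on average than the nearest miss, and Simba rewards every feature. The labels of the first and second neighbors are exchangeable, however, so the gated update has mean exactly zero. Such cancellation matters because the signal from $\ell$ interacting features is only about $N^{-(\ell-1)/2}$.

Relief never changes the distance used to find neighbors. A feature that it has already found therefore gives no help in finding the next one.

## 4. Theoretical Analysis

**Definition 3** *Let $\mathrm{er}(w)$ be the probability that a fresh query is misclassified by the nearest of $m$ fresh references, with distances computed as in step 2(b). For a set of features $A$ let*

$$R(A)=1-\mathbb E\sum_y\Pr[Y=y\mid X_A]^2 .$$

The quantity $R(A)$ is the asymptotic error of 1-NN when it is given exactly the features in $A$ (Cover & Hart, 1967).

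**Theorem 1** *Let the features be independent and uniform on $b$ values. Fix $b$, any target $\eta$ on $k$ features, and an integer $a\ge k$. Let $\lambda^2\le m\le N^a$ and $C=2(k+3)^2$. With probability $1-N^{-\omega(1)}$ as $N\to\infty$, simultaneously for every $1\le\ell\le L$ and every $t$ with*

$$N^{\ell-1}\lambda^{C}\le t\le N^{\ell}\lambda^{-C},$$

*the weights of Gated Simba after $t$ steps satisfy:*

1. *$w_i=1+o(1)$ for all $i\notin A_\ell$;*
2. *$N^{1/4}/\lambda\le w_i\le N^{1/4}\lambda$ for all $i\in A_\ell$;*
3. *$\mathrm{er}(w)=R(A_\ell)+o(1)$.*

*For $\ell=L$ the conclusions hold up to $t=N^a$. The $o(1)$ terms are uniform in $i$ and $t$.*

On a logarithmic time axis the learning curve is thus a staircase that drops only at integer powers of $N$. Part 1 shows that the exponents are exact for this algorithm. The algorithm is told neither $k$ nor $L$.

The uniformity assumption can be removed. If $X_j$ is real valued with distribution function $F_j$, draw $U_j$ uniformly from $[F_j(X_j-),F_j(X_j)]$ and replace $X_j$ by $\lfloor bU_j\rfloor$. We call this *quantile binning*.

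**Corollary 1** *Let the features be independent and real valued, with arbitrary known distributions, and fix the joint law of $(X_K,Y)$. For every sufficiently large constant $b$, quantile binning preserves all the sets $A_\ell$, and theorem 1 applies to the binned features. With the default $m$, the algorithm selects exactly $K$ after $\tilde O(N^{L-1})$ examples and $\tilde O(N^L)$ operations, with probability $1-N^{-\omega(1)}$.*

For comparison, Joshi et al. (2024) prove the following for identically distributed discrete features. A statistical query algorithm that recovers $K$ with $n$ queries of tolerance $\epsilon$ must have $n/\epsilon^2=\Omega(N^L)$, even if it knows the marginals and $\eta$. We use this bound only as a benchmark.

Fresh references are also unnecessary. One can work with leave-one-out margins on a single training set.

**Theorem 2** *In the setting of theorem 1, draw one sample of size $m+1$. At step $t\le T$, where $T\le m$, use example $t$ as the query and all the other examples as references. The conclusions of theorem 1 hold for $t\le T$, with an additional failure probability of $O(T^2\lambda^4/m)$.*

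In particular, a training set of size polylogarithmic in $N$ suffices for every target of leap one.

The main obstacle in the proof is that features already found disturb the updates of all the others. This disturbance can be polynomially larger than the signal of the next features. We show that the weights already found must grow whenever the disturbance is present. They cannot grow indefinitely, so the total disturbance over the whole run is small.

## 5. Two Examples

### 5.1. The Xor Problem

Gilad-Bachrach et al. tested Simba on the xor of three real valued features out of ten. Consider the xor of the signs of three out of $N$ independent, continuous, symmetric features, and take $b=2$. Then $A_1=A_2=\emptyset$ and $A_3=K$. The error stays near $1/2$ up to step $N^2\lambda^{-C}$. By step $N^2\lambda^C$ the three features have been selected and the error is $o(1)$.

### 5.2. A Switch Between Majority and Parity

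Let $k\ge5$ be odd and let the features be uniform bits. Let the label be the majority of $x_1,\dots,x_{k-2}$ when $x_{k-1}=0$, and $x_1\oplus\dots\oplus x_{k-2}\oplus x_k$ otherwise.

Feature $k$ occurs only in sets of $\mathcal S$ of size at least $k-1$. Non-adaptive statistical query algorithms therefore need $n/\epsilon^2=\Omega(N^{k-1})$ (Joshi et al., 2024). The leap, however, is one. By recomputing the neighbors, Gated Simba finds all $k$ features from polylogarithmically many examples in $\tilde O(N)$ operations.

## 6. Summary and Further Research Directions

We have shown that gated margin ascent finds all the relevant features, in the order and at the cost prescribed by the leap. The result covers every target on a fixed number of independent features, with any label noise and any fixed number of classes.

The theorem does not cover Simba without the gate, whose mean update is not linear in the coefficients $c_S$. It also does not address dependent features, and hence redundancy. Finally, its constants deteriorate with $k$, and a version in which $k$ grows like $\log N$ would be valuable.

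## A. Complementary Proofs

We assume that $N$ is large. Constants hidden in $O$, $\lesssim$ and $\gtrsim$ depend only on $b,\eta,a$, and on $M$ when indicated. All $o(1)$ terms are uniform. *Negligible* means $N^{-\omega(1)}$. Put

$$\kappa=1-\tfrac1b,\quad \sigma=\sqrt{\kappa(1-\kappa)N},\quad \alpha_j=\frac{w_j^2}{\sigma},\quad r_0=\sqrt{\tfrac12\ln m},\quad p=k+1 .$$

Note that $r_0\to\infty$ and $r_0=O(\sqrt\lambda)$.

The mismatch patterns of the references are independent of each other and of the query, and their entries are independent Bernoulli$(\kappa)$ variables. With $\bar D=\kappa\sum_{j\notin K}w_j^2$, the standardized distance of a reference is

$$V=\frac{D-\bar D}\sigma=Z+\sum_{j\in K}\alpha_j\xi_j,\qquad Z=\sum_{j\notin K}\alpha_j(\xi_j-\kappa)+\frac{\lambda\gamma}\sigma .$$

We write $\mathbb E_r$ and $\mathrm{Cov}_r$ for moments of one reference conditioned on $V<-r$.

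Call $w$ *regular* if $|\ln w_j|\le\lambda^{-1/2}$ for $j\notin K$ and $\alpha_j\le2\lambda$ for $j\in K$. For regular $w$, the variance $v$ of $Z$ is $1+o(1)$.

### A.1. The Mean Update

Let $\chi_S(\xi)=\prod_{j\in S}(1-\xi_j/\kappa)$, and let $\mu_i=\mu_i(w)$ be the mean of $g_i$ in a step that starts from $w$.

**Lemma 1** *Let $-r$ be the third smallest value of $V$ among the references. Then*

$$\mu_i=-2\sum_{S\in\mathcal S}c_S\;\mathbb E\big[\mathrm{Cov}_r(\chi_S,\ \xi_i\varphi(D))\big].$$

**Proof:** Condition on all patterns and perturbations. A reference is obtained from the query by replacing each mismatched coordinate by a uniformly chosen different value. Averaging over such a replacement multiplies a function with mean zero in that coordinate by $-1/(b-1)=1-1/\kappa$. By orthogonality,

$$\Pr[\text{the reference is a hit}\mid\xi]=\sum_{S\subseteq K}c_S\chi_S(\xi).\tag{1}$$

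List the two nearest references in random order and mark them by primes. Then

$$g_i=(\mathbf 1[y'=y]-\mathbf 1[y''=y])\,(\xi_i''\varphi(D'')-\xi_i'\varphi(D')).$$

Given $r$, the pairs $(\xi',D')$ and $(\xi'',D'')$ are independent, each conditioned on $V<-r$. The lemma follows from (1) and the formula for a covariance in terms of two independent copies. □

Identity (1) is a form of the noise stability formula, which Bshouty et al. (2005) used to learn from correlated pairs.

### A.2. The Lower Tail of the Distance

The next lemma is proved by the classical saddlepoint method (Daniels, 1954).

**Lemma 2** *Let $w$ be regular and $Q(u)=\Pr[Z<-u]$. For $0\le n\le k+1$ and $r_0/2\le u\le\lambda^2$,*

$$(-1)^nQ^{(n)}(u)=(1+o(1))\,\frac{u^{n-1}e^{-u^2/2v}}{\sqrt{2\pi}} .$$

*The same holds, with the corresponding variance, if one feature is deleted from the sum defining $Z$.*

**Proof:** Let $\Lambda(s)=\mathbb Ee^{-sZ}$, $s_0=u/v$ and $s=s_0+\mathrm i\zeta$. Laplace inversion gives

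$$(-1)^nQ^{(n)}(u)=\frac1{2\pi}\int_{-\infty}^\infty s^{n-1}e^{-su}\Lambda(s)\,d\zeta .$$

The Gaussian summand of $Z$ makes the integral absolutely convergent.

For $|\zeta|\le\lambda$, Taylor expansion gives $\ln\Lambda(s)=vs^2/2+O(\lambda^6/\sqrt N)$. Hence

$$e^{-su}\Lambda(s)=(1+o(1))\,e^{-u^2/2v}e^{-v\zeta^2/2}.$$

Since $s_0\to\infty$, dominated convergence shows that this range contributes the stated value.

For $\lambda<|\zeta|\le\sigma$, feature $j$ contributes to $|\Lambda(s)|/\Lambda(s_0)$ the factor

$$\big(1-4\kappa_j(1-\kappa_j)\sin^2(\alpha_j\zeta/2)\big)^{1/2},$$

where $\kappa_j=\kappa+o(1)$ is the tilted Bernoulli parameter. As $\alpha_j|\zeta|\le2$, the product is at most $e^{-c\zeta^2}$. For $|\zeta|>\sigma$, the Gaussian summand gives $|\Lambda(s)|/\Lambda(s_0)\le e^{-\lambda^2\zeta^2/2\sigma^2}$. Both ranges are negligible relative to the main term. □

Call a step *typical* if every reference has $|Z|\le\lambda$, and at least three references have $\xi_K=0$ and $Z<-r_0$.

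For regular $w$, a step is typical except with negligible probability. Indeed $Z$ is sub-Gaussian. Also $Q(r_0)=m^{-1/4+o(1)}$, so the number of references of the second kind is binomial with mean at least $m^{2/3}\ge\lambda^{4/3}$.

In a typical step the three smallest values of $V$ lie in $[-\lambda,-r_0]$. Since $mQ(3r_0)=o(1)$, we also have $r\in[r_0,3r_0]$ with probability $1-o(1)$.

### A.3. Covariances Inside a Ball

Fix a regular $w$ and $r\in[r_0,\lambda]$. Define

$$\beta_j=r\alpha_j,\qquad \rho_j=\min(1,\beta_j),\qquad \rho^S=\prod_{j\in S}\rho_j,$$

$$q_j=\frac{Q(r+\alpha_j)}{Q(r)},\qquad W_S=\rho^S\sum_{j\in S}(1+\alpha_j)^pq_j .$$

Put $\nu=\lambda/\sqrt N$. For $-2\lambda\le V\le0$ we can write $\varphi(D)=\varphi(\bar D)(1+\psi(V))$ with $|\psi|\lesssim\nu$, and $\varphi(\bar D)$ is bounded away from zero. Set $\psi=0$ below $-2\lambda$.

The conditional probability of $V<-2\lambda$ is at most $b^kQ(2\lambda)/Q(\lambda)$, which is negligible. Up to a negligible error, the covariance in lemma 1 is therefore $-\varphi(\bar D)\,C_{S,i}$, where

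$$C_{S,i}=-\mathrm{Cov}_r\big(\chi_S,\ \xi_i(1+\psi)\big).$$

**Lemma 3** *There is $\delta=o(1)$ such that for all $S\in\mathcal S$:*

- *(a) If $i\in S$, then $q_i\,\rho^{S\setminus i}\lesssim C_{S,i}\lesssim\rho^{S\setminus i}$.*
- *(b) If $i\notin S$, whether or not $i\in K$, then $|C_{S,i}|\lesssim(\delta\beta_i+\nu)e^{-\beta_i/3}\,W_S$.*
- *(c) $W_S\lesssim1$, $\ |\mathbb E_r\chi_S|\lesssim\rho^S$, and $\mathbb E_r\xi_j\lesssim q_j$ for $j\in K$.*

**Proof:** Let $H(z)$ be the probability that $V<-r$ when the sum $\sum_{j\in K\cup\{i\}}\alpha_j\xi_j$ is held at the value $z$.

For $i\in K$ this is $Q(r+z)$. For $i\notin K$ it is $Q^\circ(r+z-\kappa\alpha_i)$, where $Q^\circ$ is the tail with feature $i$ deleted. In both cases lemma 2 gives

$$(-1)^nH^{(n)}(z)=(1+o(1))(r+z)^nH(z),\qquad n\le k+1,\quad 0\le z\le(2k+4)\lambda.\tag{2}$$

On this range $(1+z)^pH(z)$ is therefore decreasing, and

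$$e^{-2(r+z+s)s}\le H(z+s)/H(z)\le e^{-rs/2}\qquad(s\ge0).\tag{3}$$

For $i\notin K$ we have $Q(r+z)=(1-\kappa)H(z)+\kappa H(z+\alpha_i)=(1+o(1))H(z)$. So $H(\alpha_j)/H(0)=(1+o(1))q_j$ in both cases.

The effect of $\psi$ is carried by

$$\Gamma(z)=-\int_0^{2\lambda-r}\psi(-r-s)H'(z+s)\,ds,$$

which is the mean of $\psi(V)\mathbf 1[V<-r]$ when the same sum is held at $z$. The derivatives in (2) have constant signs, so

$$|\Gamma^{(n)}(z)|\lesssim\nu\,|H^{(n)}(z)|,\qquad n\le k,\quad 0\le z\le(2k+2)\lambda.\tag{4}$$

*Two estimates.* Let $J=K\setminus\{i\}$ and $\tau_jG(z)=G(z+\alpha_j)$. Define

$$\langle f,G\rangle=\frac1{H(0)}\sum_{\xi\in\{0,1\}^J}(b-1)^{|\xi|}f(\xi)\,G\Big(\sum_{j\in J}\alpha_j\xi_j\Big).$$

Summing over coordinate $j$ against $\chi_{\{j\}}$ applies the operator $1-\tau_j$. For a set $B$ of size $n$,

$$\prod_{j\in B}(1-\tau_j)\,G(z)=(-1)^n\int_{\prod_{j\in B}[0,\alpha_j]}G^{(n)}\Big(z+\sum_{j\in B} s_j\Big)ds.\tag{5}$$

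Apply (5) to the coordinates with $\beta_j\le1$, and bound the sum over the other coordinates term by term. For $B\subseteq J$ this gives

$$|\langle\chi_B,G\rangle|\lesssim\rho^B\max_{n\le k}\ \sup_{0\le z\le2k\lambda}\frac{|G^{(n)}(z)|}{r^nH(0)}.\tag{6}$$

Let $\|G\|$ be the least number such that $|G^{(n)}(z)|\le\|G\|\,r^n(1+z)^pH(z)$ for $n\le k$ and $0\le z\le2k\lambda$. The maximum in (6) is at most $\|G\|$. By (2), (3), (4) and $\alpha_i\le\beta_i$,

$$\|H\|\lesssim1,\qquad\|\tau_iH\|\lesssim e^{-\beta_i/3},\qquad\|\tau_i\Gamma\|\lesssim\nu e^{-\beta_i/3}.$$

For nonempty $S\subseteq J$ we claim that

$$|\langle\chi_S,G_1\rangle\langle1,G_2\rangle-\langle1,G_1\rangle\langle\chi_S,G_2\rangle|\lesssim\|G_1\|\,\|G_2\|\,W_S.\tag{7}$$

If some $j\in S$ has $\beta_j\le1$, then $q_j\gtrsim1$ by (3). In that case $W_S\gtrsim\rho^S$, and (6) suffices.

Otherwise $\rho^S=1$. The left side of (7) is unchanged when $\chi_S$ is replaced by $\chi_S-1$. This function vanishes unless $\xi_j=1$ for some $j\in S$. At such a pattern, the value of $|G|$ is at most $\|G\|(1+\alpha_j)^pH(\alpha_j)$. Hence $|\langle\chi_S-1,G\rangle|\lesssim\|G\|W_S$, which proves (7).

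*Part (a).* Let $G_2=H+(b-1)\tau_iH$. The normalizing constant of the conditional law is $\Sigma=\langle1,G_2\rangle$, which lies in $[1,b^{k+1}]$. With $B=S\setminus i$,

$$\Sigma\,\mathbb E_r[\chi_S\xi_i]=-\langle\chi_B,\tau_iH\rangle,\qquad \Sigma\,\mathbb E_r\chi_S=\langle\chi_B,H-\tau_iH\rangle,$$

$$\Sigma\,\mathbb E_r\xi_i=(b-1)\langle1,\tau_iH\rangle.$$

Therefore

$$-\Sigma^2\,\mathrm{Cov}_r(\chi_S,\xi_i)=\langle\chi_B,\tau_iH\rangle\langle1,H\rangle+(b-1)\langle\chi_B,H\rangle\langle1,\tau_iH\rangle .$$

By (6) this is $O(\rho^B)$. By (2) and (5), each of the four brackets is a sum of nonnegative terms.

For the lower bound, $\langle1,\tau_iH\rangle\ge q_i$. In $\langle\chi_B,H\rangle$ keep only the term with $z=0$, and restrict the integral (5) to $s_j\le\rho_j/r$. Since $H(k/r)\gtrsim H(0)$, this gives $\langle\chi_B,H\rangle\gtrsim\rho^B$.

It remains to include $\psi$. We have

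$$\Sigma\,\mathrm{Cov}_r(\chi_S,\xi_i\psi)=-\langle\chi_B,\tau_i\Gamma\rangle-(b-1)\langle1,\tau_i\Gamma\rangle\,\mathbb E_r\chi_S.$$

By (2) and (4), the derivatives of $\tau_i\Gamma$ of order at most $k$ are $O(\nu\lambda^kq_iH(0))$. By (6) the last display is $O(\nu\lambda^kq_i\rho^B)=o(q_i\rho^B)$. This proves (a).

*Part (b).* Now $\Sigma^2|C_{S,i}|/(b-1)$ equals the left side of (7), with $G_1=\tau_iH+\tau_i\Gamma$ and $G_2$ as above. Subtracting a multiple of $G_2$ from $G_1$ does not change it. We may therefore take

$$G_1=\frac{\tau_iH-e^{-\beta_i}H}{1+(b-1)e^{-\beta_i}}+\tau_i\Gamma .$$

By (2), for $n\le k$ we have $H^{(n)}(z+\alpha_i)=e^{-I}H^{(n)}(z)$ with $I=(1+o(1))\alpha_i(r+z+\alpha_i/2)$. Since $\alpha_i=\beta_i/r$ and $r\to\infty$,

$$I\ge\beta_i/2,\qquad|I-\beta_i|\le o(1)\,\beta_i(1+\beta_i)(1+z).$$

It follows that $|e^{-I}-e^{-\beta_i}|\le o(1)\,\beta_ie^{-\beta_i/3}(1+z)$. Because $p=k+1$, this gives $\|\tau_iH-e^{-\beta_i}H\|\le\delta\beta_ie^{-\beta_i/3}$ for some $\delta=o(1)$. Now (7) proves (b).

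*Part (c).* Take $H=Q(r+\cdot)$ and $J=K$ in the definition of the bracket. The three bounds follow, respectively, from the monotonicity of $(1+z)^pH(z)$, from (6), and from the monotonicity of $H$. □

### A.4. Signal and Disturbance

Let $\mathbb E'$ denote expectation over the radius $r$ of lemma 1, restricted to the event $r\in[r_0,\lambda]$. Define

$$P_i=2\varphi(\bar D)\sum_{S\in\mathcal S:\,i\in S}c_S\,\mathbb E'C_{S,i},\qquad E_i=\mu_i-P_i,\qquad W=\sum_{S\in\mathcal S}\mathbb E'W_S .$$

Thus $P_i$ is the signal received by feature $i$, and $E_i$ is the disturbance.

**Lemma 4** *Let $w$ be regular and let $M\ge1$ be fixed.*

- *(a) $0\le P_i\lesssim\sum_{S\in\mathcal S:\,i\in S}\prod_{j\in S\setminus i}\min(1,\lambda\alpha_j)$. In particular $P_i=0$ for $i\notin K$.*
- *(b) If $i\in S\in\mathcal S$ and $r_0\alpha_i\le M$, then*
$$P_i\gtrsim_M\prod_{j\in S\setminus i}\min(1,r_0\alpha_j),\qquad W\gtrsim_M\prod_{j\in S}\min(1,r_0\alpha_j).$$
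- *(c) $E_i=o(1)$, and $|E_i|\lesssim\lambda(\alpha_i+N^{-1/2})W+N^{-\omega(1)}$.*
- *(d) $\sum_{i\in K}\alpha_i(1+\alpha_i)^p\mu_i\ge cW/\lambda-N^{-\omega(1)}$ for a constant $c>0$.*

**Proof:** Radii outside $[r_0,\lambda]$ contribute negligibly to lemma 1. Parts (a) and (c) then follow from lemma 3 and $\beta_j\le\lambda\alpha_j$.

For (b), restrict to $r\in[r_0,3r_0]$. There $\beta_i\le3M$, so $q_i\gtrsim_M1$ by (3).

For (d), fix $r$ and $S$. Since $\alpha_i\ge\rho_i/r$, lemma 3(a) gives

$$\sum_{i\in S}\alpha_i(1+\alpha_i)^pC_{S,i}\gtrsim W_S/r.$$

For $i\in K\setminus S$, lemma 3(b) gives

$$\alpha_i(1+\alpha_i)^p|C_{S,i}|\lesssim\beta_i(1+\beta_i)^p(\delta\beta_i+\nu)e^{-\beta_i/3}\,W_S/r=o(W_S/r).$$

Sum over $S$ with weights $c_S$, and average over $r\le\lambda$. □

### A.5. The Trajectory

We split the updates into drift and martingale parts, as is customary for online algorithms (e.g. Ben Arous et al., 2021).

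**Proof (of theorem 1):** Stop the run at time $t^*$, the first time the weights are not regular, or at $N^a$ if that comes first. Every step up to $t^*$ starts from regular weights. In the sums below, $\alpha_i,\mu_i,P_i,E_i,W$ are evaluated at the start of each step.

We have $\sum_{t\le N^a}h_t^2=O(\lambda^{-3})$. By Azuma's inequality and a union bound, the following hold for all $t\le t^*$ and all $i$, except with negligible probability: step $t$ is typical, and

$$\Big|\sum_{s\le t}h_s(g_i-\mu_i)\Big|\le\lambda^{-3/4},\qquad\Big|\sum_{s\le t}h_s\sum_{j\in K}\alpha_j(1+\alpha_j)^p(g_j-\mu_j)\Big|\le\lambda^{p+1}.\tag{8}$$

The rest of the argument is deterministic on this event. Since $\ln(1+hg)=hg+O(h^2)$, over any stretch of consecutive steps

$$\Delta\ln w_i=\sum h_t\mu_i+O(\lambda^{-3/4}).\tag{9}$$

Call $\sum h_t$ the *duration* of the stretch. The first $t$ steps have duration between $\sqrt t/\lambda^2$ and $2\sqrt t/\lambda^2$.

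*Step 1: relevant weights are bounded.* Suppose that $i\in K$ and $\alpha_i>\lambda$ at the start of a typical step. Every reference with $\xi_i=1$ has $V>0$, while at least three references have $V<0$. So the two nearest have $\xi_i=0$, and $g_i=0$. Hence $\alpha_i\le2\lambda$ up to and including time $t^*$.

*Step 2: the total disturbance is bounded.* Let $\Psi=\sum_{i\in K}(1+\alpha_i)^{p+1}$. A step multiplies $\alpha_i$ by $(1+h_tg_i)^2\ge1+2h_tg_i$. By convexity, the change in $\Psi$ is at least

$$2(p+1)h_t\sum_{i\in K}\alpha_i(1+\alpha_i)^pg_i.$$

By step 1, $\Psi=O(\lambda^{p+1})$ throughout. Combining this with (8) and lemma 4(d),

$$\sum_{t\le t^*}h_tW\lesssim\lambda^{p+2}=\lambda^{k+3}.\tag{10}$$

*Step 3: small weights follow their signal.* Put $\alpha_*=\lambda^{-(k+5)}$. On a stretch whose steps all start with $\alpha_i\le\alpha_*$, lemma 4(c) and (10) give $\sum h_t|E_i|\lesssim1/\lambda$. On such a stretch,

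$$\Delta\ln w_i=\sum h_tP_i+O(\lambda^{-3/4}).\tag{11}$$

For $i\notin K$ this gives $|\ln w_i|=O(\lambda^{-3/4})$ up to and including time $t^*$. The weights at $t^*$ are thus regular, so $t^*=N^a$.

Since $P_i\ge0$, applying (11) to the latest stretch spent below $\alpha_*$ also gives

$$\alpha_i(t)\ge\tfrac12\min(\alpha_i(s),\alpha_*)\qquad\text{for all }s\le t.\tag{12}$$

In particular $\alpha_i\gtrsim N^{-1/2}$ at all times.

*Step 4: no feature is found early.* Let $i\notin A_\ell$. By definition 2, every $S\in\mathcal S$ containing $i$ has at least $\ell+1$ elements outside $A_\ell$. As long as all weights outside $A_\ell$ are at most 2, lemma 4(a) gives $P_i\lesssim(\lambda/\sqrt N)^\ell$.

For $t\le N^\ell\lambda^{-C}$, the sum in (11) is then $O(\lambda^{\ell-C/2-2})=o(1)$. By induction on $t$, all these weights remain $1+o(1)$. For $\ell=L$, step 3 already gives this up to $N^a$. This proves part 1.

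*Step 5: the features of $A_\ell$ rise.* Assume $A_\ell\neq\emptyset$. Write it as a union of at most $k$ sets $S_1,S_2,\dots$ of $\mathcal S$, each adding at most $\ell$ new features.

Suppose that all features of $S_1,\dots,S_{n-1}$ have reached $\alpha_*$. By (12) they stay above $\alpha_*/2$. While a new feature $i\in S_n$ is below $\alpha_*$, lemma 4(b) gives

$$P_i\gtrsim\alpha_*^kN^{-(\ell-1)/2}.$$

Since $-1\le\ln w_i\le\lambda$, equation (11) forces $\alpha_i$ to reach $\alpha_*$ within duration $O(\lambda\alpha_*^{-k}N^{(\ell-1)/2})$. After at most $k$ such stages, $\alpha_j\ge\alpha_*/2$ holds for all $j\in A_\ell$ for the rest of the run.

Now fix $M\ge2$. Each $j\in A_\ell$ belongs to one of the sets $S_n\subseteq A_\ell$. By lemma 4(b), every later step that starts with $\min_{j\in A_\ell}r_0\alpha_j\le M$ has $W\gtrsim_M\alpha_*^k$. By (10), such steps have total duration $O_M(\lambda^{k+3}\alpha_*^{-k})$.

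The minimum therefore exceeds $M$ at some time within total duration

$$O_M\big(\lambda^{k^2+6k+3}N^{(\ell-1)/2}\big).$$

This happens before step $N^{\ell-1}\lambda^C$, since the duration up to that step is of order $\lambda^{k^2+6k+7}N^{(\ell-1)/2}$.

*Step 6: they stay high.* Suppose that at some first later time a feature $j\in A_\ell$ has $r_0\alpha_j<M/2$. Consider its last descent from above $M$.

Every step of the descent except the first starts with $r_0\alpha_j\le M$, and with $r_0\alpha_i\ge M/2\ge1$ for all $i\in A_\ell$. By lemma 4(b) and (c), $\mu_j\ge c_M-o(1)>0$ in these steps. By (9), $\ln w_j$ falls by only $o(1)$ during the descent, a contradiction.

The event (8) does not depend on $M$. Hence $\min_{j\in A_\ell}r_0\alpha_j\to\infty$, uniformly for $N^{\ell-1}\lambda^C\le t\le N^a$. Together with step 1 and $w_j^2=\sigma\alpha_j$, this proves part 2.

*Step 7: the error.* Draw a fresh query and references, and now let $-r$ be the second smallest value of $V$. Except with negligible probability, $r\in[r_0,\lambda]$. Given $r$, the nearest reference is conditioned on $V<-r$.

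If $S\in\mathcal S$ is not contained in $A_\ell$, then $\mathbb E_r\chi_S=o(1)$ by lemma 3(c) and part 1. If $S\subseteq A_\ell$, then $\mathbb E_r\chi_S=1-o(1)$, because $\mathbb E_r\xi_j\lesssim e^{-r_0\alpha_j/2}=o(1)$ for $j\in A_\ell$. By (1) and orthogonality,

$$1-\mathrm{er}(w)=\sum_{S\subseteq A_\ell}c_S+o(1)=1-R(A_\ell)+o(1).\qquad\square$$

### A.6. General Features and a Single Sample

**Proof (of corollary 1):** The $U_j$ are independent and uniform on $[0,1]$, and $X_j$ is almost surely a function of $U_j$. So the binned features are independent and uniform.

Regard $\eta_{y,S}$ as a function of $U_S$. The corresponding component of the binned target is its average over the cells of the grid of mesh $1/b$. These averages vanish if $\eta_{y,S}=0$, and they converge to $\eta_{y,S}$ in $L^2$ as $b\to\infty$. There are finitely many components, so $\mathcal S$ is unchanged for all large $b$.

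Apply theorem 1 at $t=\lceil N^{L-1}\lambda^C\rceil$. □

**Proof (of theorem 2):** Compare the *fixed* model of the theorem with the *fresh* model, in which all $m+1$ examples are redrawn at every step. We may assume that $T^2\lambda^4\le m$. Put $\varepsilon=\lambda^2/m$, so that $T\varepsilon\le1/2$.

Say that a reference is *recorded* in a step if its value of $Z$ is below the $\varepsilon$-quantile of $Z$ under the current weights. In both models, let the algorithm use only recorded references, skipping the step if there are fewer than two. The *transcript* lists, for each step, the query and the indices, examples and perturbations of the recorded references. It determines the weights.

If at least two recorded references agree with the query on $K$ in every step, the restriction does not change the run. This is a property of the transcript. It fails with negligible probability in the fresh model, where the number of such references is binomial with mean $\lambda^2b^{-k}$. It therefore suffices to bound the total variation distance between the two laws of the transcript.

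Let $\pi_t(x')$ be the probability, over the perturbation, that the point $x'$ would be recorded at step $t$. By symmetry, its average is $\varepsilon$ both over a uniform $x'$ and over a uniform query at step $t$.

Call a transcript *simple* if no index appears in it twice. In the fresh model this fails with probability at most $(m+1)T^2\varepsilon^2+T^2\varepsilon$. In either model, the density of a simple transcript is a product over the indices. We compare the factors.

- An index that never appears contributes $(1-\varepsilon)^T$ in the fresh model. In the fixed model it contributes
$$\mathbb E_{x'}\prod_t(1-\pi_t(x'))\ge1-T\varepsilon\ge(1-T^2\varepsilon^2)(1-\varepsilon)^T.$$
- An index that appears at step $t$ with point $x'$ contributes the same density for that appearance in both models. This is multiplied by $(1-\varepsilon)^{T-1}$ in the fresh model and by $\prod_{s\ne t}(1-\pi_s(x'))$ in the fixed model.

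The ratio of the fixed density to the fresh density is thus at least

$$1-(m+1)T^2\varepsilon^2-\sum_{(t,x')}\sum_{s\ne t}\pi_s(x'),$$

where $(t,x')$ runs over the appearances.

In the fresh model, each ordered pair $(s,t)$ contributes $(1+m\varepsilon)\varepsilon$ in expectation to the double sum. For $s>t$, this follows by averaging over the query of step $s$. For $s<t$, it follows by averaging over the query and then the references of step $t$.

The total variation distance is therefore $O(mT^2\varepsilon^2)=O(T^2\lambda^4/m)$. □
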